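# A short Jordan-algebraic analysis of potential reduction for nonconvex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the complexity theorem of Faybusovich and Lu for minimizing a nonconvex quadratic function over a bounded, strictly feasible affine section of a symmetric cone. The algorithm and the constants are unchanged. One identity for quadratic polynomials yields both the decrease of the potential and the lower bound on the optimal value, so the multiplier theory of ball-constrained problems is not needed.

**Key words.** Jordan algebras, symmetric cone, nonconvex quadratic programming, potential reduction.

## 1 Introduction

Ye [Ye1, Ye2] approximated KKT points of a nonconvex quadratic function on a polytope by solving a sequence of ball-constrained problems. Faybusovich and Lu [FL] extended his potential-reduction algorithm to bounded, strictly feasible affine sections of a symmetric cone of rank $r$. When started at the analytic center and run with exact subproblem solutions, their algorithm finds an $\epsilon$-minimizer or an $\epsilon$-KKT point within $\lceil\frac{96}{5}\rho\ln\frac1\epsilon\rceil$ iterations. Here $\rho=O(r/\epsilon)$ if the optimal value is known, and $\rho=O(r^3/\epsilon)$ otherwise. This result consists of Theorems 4.1 and 4.2 of [FL], which we reprove under the same numbers.

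The proof in [FL] relies on three separate tools:

- the global optimality conditions for a quadratic function on a ball [G, MS], including the bound on the multiplier by the least eigenvalue;
- a lemma, quoted from [Ye2], that compares minima over concentric balls;
- a third-order estimate for the barrier, obtained from the spectrum of the quadratic representation.

Our main observation is that the second tool makes the first unnecessary. The comparison of concentric balls follows from a one-line identity, and differentiating it gives exactly the descent estimate that is needed (Lemma 3.1). The third tool is replaced by a scalar inequality for the logarithm, as in Karmarkar's analysis [K]. Apart from the textbook facts in Section 2, everything is proved here.

For the orthant, [HLY] gives another proof of Ye's result, in an analysis that also uses the global optimality conditions. Other algorithms are studied in [LY] for symmetric cones, and in [DS, HL] for more general cones and objectives.

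No knowledge of Jordan algebras is needed in the case of real symmetric $r\times r$ matrices. There $\Omega$ is the positive definite cone, $e$ is the identity matrix, and the operator $T$ below is $v\mapsto x^{1/2}vx^{1/2}$.

## 2 Symmetric cones and scaling

Throughout, $V$ is a Euclidean Jordan algebra of rank $r$, with unit $e$, scalar product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and quadratic representation $P$. Its open cone of invertible squares is $\Omega$, and $F=-\ln\det$ on $\Omega$. We use two basic facts from [FK, Chapters II and III].

*Eigenvalues.* Each $u\in V$ has real eigenvalues $\lambda_1,\dots,\lambda_r$, with
$$\langle e,u\rangle=\sum\lambda_i,\qquad \|u\|^2=\sum\lambda_i^2,\qquad \det u=\prod\lambda_i .$$
The eigenvalues of $e+tu$ are $1+t\lambda_i$. An element lies in $\Omega$ (in $\overline\Omega$) exactly when its eigenvalues are positive (nonnegative). In particular, $\|e\|=\sqrt r$, and $e+u$ lies in $\Omega$ if $\|u\|<1$ and in $\overline\Omega$ if $\|u\|\le1$.

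*Scaling.* For $x\in\Omega$, the operator $T=P(x)^{1/2}$ is self-adjoint and invertible, with $Te=x$, $Tx^{-1}=e$ and $\det(Tv)=\det x\,\det v$. Since $\Omega$ is the connected component of $\{\det\ne0\}$ containing both $e$ and $x$, it follows that $T\Omega=\Omega$.

Together these give, for $\|u\|<1$,
$$x+Tu=T(e+u)\in\Omega,\qquad F(x+Tu)-F(x)=-\sum\ln(1+\lambda_i). \tag{2.1}$$

## 3 Optimality conditions

The next lemma is all that we need about ball-constrained problems.

**Lemma 3.1.** *Let $h$ be a polynomial of degree at most two on a Euclidean space, with $h(0)=0$. Let $d$ minimize $h$ over the ball $\|u\|\le\alpha$, where $\alpha>0$. Then*

*(a) $h(u)\ge R^2h(d)$ whenever $R\ge1$ and $\|u\|\le R\alpha$;*

*(b) $h(d)\le-\frac\alpha2\|h'(d)\|$.*

*Proof.* The identity
$$h(Rv)=\frac{R^2+R}{2}\,h(v)+\frac{R^2-R}{2}\,h(-v)$$
holds for linear forms and for quadratic forms, hence for $h$. Its coefficients are nonnegative and add up to $R^2$. For $v=u/R$ we have $h(\pm v)\ge h(d)$, which proves (a).

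Now let $\|v\|\le\alpha$ and $t\ge0$. By (a),
$$h(d+tv)\ge(1+t)^2h(d),$$
with equality at $t=0$. Comparing derivatives there gives $\langle h'(d),v\rangle\ge2h(d)$. Minimizing over $v$ proves (b). ∎

*Remark.* Both inequalities are known. Part (a) is Ye's lemma, quoted as Lemma 4.2 in [FL], and (b) is what [FL] derives from the multiplier conditions. Comparing $v$ with $-v$ is also a familiar device in quadratic optimization. The step that we have not seen elsewhere is the deduction of (b) from (a).

We turn to the problem
$$(P)\qquad \min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle,\qquad x\in\mathcal F=(a+X)\cap\overline\Omega ,$$
where $a,c\in V$, $X$ is a subspace and $Q$ is self-adjoint. The standing assumptions are those of [FL]: $\mathcal F$ is bounded, $\mathcal F^\circ=(a+X)\cap\Omega$ is nonempty, and $Q$ is not positive semidefinite on $X$.

Write $\underline z=\min_{\mathcal F}q$ and $\overline z=\max_{\mathcal F}q$. Since $q$ is strictly concave along some direction in $X$, we have $q>\underline z$ on $\mathcal F^\circ$.

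Fix $0<\epsilon<1$. Following [FL], we call $x\in\mathcal F$

- an *$\epsilon$-KKT point* if some $s\in\overline\Omega$ satisfies $Qx+c-s\in X^\perp$ and $\langle x,s\rangle\le\epsilon(\overline z-\underline z)$;
- an *$\epsilon$-minimizer* if $q(x)-\underline z\le\epsilon(\overline z-\underline z)$ and some $s\in\Omega$ satisfies $Qx+c-s\in X^\perp$.

Let $x_0$ be the analytic center, the minimizer of $F$ on $\mathcal F^\circ$. It exists because $\det$ has a positive maximum on the compact set $\mathcal F$. Put $T_0=P(x_0)^{1/2}$ and $L_0=T_0^{-1}X$. For $u\in L_0$, the derivative of $F(x_0+tT_0u)$ vanishes at $t=0$. By (2.1), this means that
$$\langle e,u\rangle=0\qquad\text{for all }u\in L_0. \tag{3.1}$$
Thus $T_0^{-1}e\in\Omega\cap X^\perp$. The requirement on $s$ in the definition of an $\epsilon$-minimizer is therefore always met: take $s=Qx+c+tT_0^{-1}e$ with $t$ large.

## 4 Potential reduction algorithm

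Given $z\le\underline z$, $\rho>0$ and $0<\alpha<1$, the potential is
$$\Psi(x)=\rho\ln(q(x)-z)+F(x),\qquad x\in\mathcal F^\circ .$$
The iteration begins at $x_0$. At $x_k\in\mathcal F^\circ$, put
$$T_k=P(x_k)^{1/2},\qquad L_k=T_k^{-1}X,\qquad \Delta_k=q(x_k)-z>0,$$
and let $d_k$ be any solution of
$$(BQP)\qquad \min\ h_k(u)=q(x_k+T_ku)-q(x_k)-\frac{\Delta_k}{\rho}\langle e,u\rangle,\qquad u\in L_k,\quad\|u\|\le\alpha .$$
The next iterate is $x_{k+1}=x_k+T_kd_k$, which lies in $\mathcal F^\circ$ by (2.1).

Let $p_k$ be the gradient at $d_k$ of $h_k$, regarded as a function on $L_k$. That is,
$$p_k\in L_k,\qquad T_k(Qx_{k+1}+c)-\frac{\Delta_k}{\rho}e-p_k\in L_k^\perp. \tag{4.1}$$
Since $T_kx_k^{-1}=e$, problem $(BQP)$ is the subproblem of [FL]. The vector called $p_k$ there satisfies (4.1), so it equals ours. We abbreviate $w_k=\frac{\rho}{\Delta_k}p_k$.

**Large $w_k$.** Let $\alpha=\frac14$. For $0<|\lambda|\le\frac14$, the power series of the logarithm gives
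$$\lambda-\ln(1+\lambda)<\frac{\lambda^2}{2(1-|\lambda|)}\le\frac23\lambda^2 .$$
The eigenvalues $\lambda_i$ of $d_k$ have $\sum\lambda_i^2\le\frac1{16}$, so $\sum(\lambda_i-\ln(1+\lambda_i))<\frac1{24}$. Using $\ln t\le t-1$, then (2.1) and Lemma 3.1(b), we get
$$
\begin{aligned}
\Psi(x_{k+1})-\Psi(x_k)
&\le\frac{\rho}{\Delta_k}\bigl(q(x_{k+1})-q(x_k)\bigr)-\sum\ln(1+\lambda_i)\\
&=\frac{\rho}{\Delta_k}h_k(d_k)+\sum\bigl(\lambda_i-\ln(1+\lambda_i)\bigr)\\
&<-\frac{\|w_k\|}{8}+\frac1{24}.
\end{aligned}
$$
If $\|w_k\|\ge\frac34$, the last expression is at most $-\frac5{96}$. Suppose this happens for all $k<N=\lceil\frac{96}5\rho\ln\frac1\epsilon\rceil$. Since $F(x_N)\ge F(x_0)$,
$$\rho\ln\frac{\Delta_N}{\Delta_0}\le\Psi(x_N)-\Psi(x_0)<-\frac{5N}{96}\le\rho\ln\epsilon .$$
Hence $\Delta_N<\epsilon\Delta_0$. Any iterate with $\Delta_k<\epsilon\Delta_0$ is an $\epsilon$-minimizer, because
$$q(x_k)<\epsilon q(x_0)+(1-\epsilon)z\le\epsilon\overline z+(1-\epsilon)\underline z .$$
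This proves the first half of the result.

**Theorem 4.1.** *Under the standing assumptions, let $\alpha=\frac14$, $z\le\underline z$, $\rho>0$ and $N=\lceil\frac{96}{5}\rho\ln\frac1\epsilon\rceil$. If $\frac{\rho}{\Delta_k}\|p_k\|\ge\frac34$ for all $k<N$, then $\Delta_N<\epsilon\Delta_0$ and $x_N$ is an $\epsilon$-minimizer.*

(The rounding of the iteration count to an integer is left implicit in [FL].)

**Small $w_k$.** Let $0<\alpha<1$ and suppose $\|w_k\|<1$. Then $e+w_k\in\Omega$, so
$$s=\frac{\Delta_k}{\rho}\,T_k^{-1}(e+w_k)\in\Omega .$$
Relation (4.1) says that $T_k(Qx_{k+1}+c-s)$ is orthogonal to $T_k^{-1}X$, so $Qx_{k+1}+c-s\in X^\perp$. Put
$$\kappa=(\sqrt r+\alpha)(\sqrt r+1)=r+(1+\alpha)\sqrt r+\alpha .$$
Since $x_{k+1}=T_k(e+d_k)$, the Cauchy–Schwarz inequality gives
$$\langle x_{k+1},s\rangle=\frac{\Delta_k}{\rho}\langle e+d_k,\,e+w_k\rangle\le\frac{\kappa}{\rho}\Delta_k. \tag{4.2}$$

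It remains to choose $z$ so that $\Delta_k$ is bounded in terms of $\overline z-\underline z$. If $\underline z$ is known, the choice $z=\underline z$ gives $\Delta_k\le\overline z-\underline z$.

Otherwise, let $\hat u$ minimize $q(x_0+T_0u)-q(x_0)$ over the closed unit ball of $L_0$, and put $\hat x=T_0(e+\hat u)\in\mathcal F$. Every $y\in\mathcal F$ has the form $T_0(e+u)$ with $u\in L_0$ and $e+u\in\overline\Omega$. By (3.1), $u$ is orthogonal to $e$, and the nonnegative eigenvalues of $e+u$ add up to $r$. This gives the usual outer-ellipsoid bound $\|u\|\le\|e+u\|\le r$. Lemma 3.1(a), with radius $1$ and $R=r$, now yields
$$q(y)\ \ge\ q(x_0)-r^2\bigl(q(x_0)-q(\hat x)\bigr)\qquad\text{for all }y\in\mathcal F. \tag{4.3}$$
We may therefore take the right-hand side as $z$. As $x_k$, $x_0$ and $\hat x$ are feasible,
$$\Delta_k=q(x_k)-q(x_0)+r^2\bigl(q(x_0)-q(\hat x)\bigr)\le(1+r^2)(\overline z-\underline z).$$
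Substituting the two bounds on $\Delta_k$ in (4.2) proves the second half of the result.

**Theorem 4.2.** *Under the standing assumptions, let $0<\alpha<1$ and $\kappa=r+(1+\alpha)\sqrt r+\alpha$. Choose either*

*(i) $z=\underline z$ and $\rho=\kappa/\epsilon$, or*

*(ii) $z=q(x_0)-r^2(q(x_0)-q(\hat x))$ and $\rho=(1+r^2)\kappa/\epsilon$.*

*Then $z\le\underline z$, and $x_{k+1}$ is an $\epsilon$-KKT point whenever $\frac{\rho}{\Delta_k}\|p_k\|<1$.*

In our notation, the algorithm of [FL] reads as follows.

**Algorithm 4.1.** Take $\alpha=\frac14$, choose $z$ and $\rho$ as in Theorem 4.2, and start at the analytic center $x_0$. For $k=0,1,\dots$:

1. Solve $(BQP)$, and form $x_{k+1}$ and $p_k$.
2. If $\frac{\rho}{\Delta_k}\|p_k\|<\frac34$ or $\Delta_{k+1}<\epsilon\Delta_0$, stop and return $x_{k+1}$.

By Theorem 4.1, the algorithm stops within $\lceil\frac{96}{5}\rho\ln\frac1\epsilon\rceil$ iterations. Its output is an $\epsilon$-KKT point if the first test succeeds, and an $\epsilon$-minimizer if the second does.

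## 5 Concluding remarks

Lemma 3.1 served two purposes: part (b) gave the decrease of the potential, and part (a) gave the lower bound $z$. We never had to introduce a multiplier for the ball, examine the spectrum of a projected Hessian, or decide whether a step reaches the boundary of the ball.

The argument gives slightly more in case (ii). We have $r\ge2$, because $L_0\ne\{0\}$ is orthogonal to $e$. In the derivation of (4.3), $\|u\|^2=\|e+u\|^2-r\le r^2-r$, so Lemma 3.1(a) applies with $R^2=r^2-r$. Consequently,
$$\Delta_k\ge\underline z-z\ge r\bigl(q(x_0)-q(\hat x)\bigr)=\Delta_0/r\qquad\text{for all }k.$$
For $\epsilon\le1/r$, the second stopping test therefore never succeeds. Apply Theorem 4.1 with the same $\rho$ and with $1/r$ in place of $\epsilon$. It shows that in case (ii), for $\epsilon\le1/r$, the algorithm always returns an $\epsilon$-KKT point, and does so within $\lceil\frac{96}5\rho\ln r\rceil$ iterations.
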